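# Cross-Entropy Inverts the Data Generating Process Even When the Classifier Is Misspecified

Claude

*Autonomous unpublished manuscript*

## Abstract

Reizinger et al. (2025) proved that a classifier trained with cross-entropy recovers the latent variables up to a linear map when each class is a von Mises–Fisher (vMF) cluster. This theorem and its later extensions need a linear softmax head to represent the true posterior exactly. We remove that requirement. For uniformly spread cluster vectors and a nonparametric family of isotropic conditionals, every global minimizer is *exactly* linear in the latents. The result covers all four normalization cases of the original theorem, a learned temperature, and every concentration. The conditional need not be smooth or monotone, and for concentrated clusters in dimension $d$ it may differ from a vMF density by a factor $d^{c}$. For diffuse clusters, the tolerance is optimal up to a factor $\log d$. With $n$ random classes and a Lipschitz conditional, the recovery error is $O(n^{-1/2})$, so misspecification leaves no error floor.

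## 1 Introduction

Identifiability theory offers an explanation of why factors of variation can be decoded linearly from trained networks. In the data generating process (DGP) of Reizinger et al. (2025), a label selects a cluster vector on the sphere, a latent is drawn from a vMF distribution around it, and an unknown nonlinear map produces the observation. Both instance discrimination and supervised classification then invert that map.

The proof begins by equating the learned and true posteriors. If the conditional changes even slightly, no classifier need attain the true posterior, and this step fails. The encoder might then lower its loss by bending the latent space to compensate for the head. Reizinger et al. observe good recovery under other conditionals and under label noise, but their theorem does not cover these cases.

We show that, over a large family of conditionals, bending never lowers the loss. Our **contributions** are:

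- We determine all global minimizers of the misspecified objective for uniformly spread cluster vectors (Thm. 1).
- We bound the recovery error for finitely many classes. The bound vanishes if the conditional is vMF *or* the cluster vectors are uniform (Thm. 2).
- We apply the result to isotropic Laplace conditionals and to label noise (Cor. 1), and give a nearly matching counterexample for diffuse clusters (Prop. 1).

## 2 Background

**Identifiability with a correctly specified head.** Nonlinear ICA and contrastive learning obtain identifiability by matching a model to the true conditional (Hyvärinen et al., 2019; Zimmermann et al., 2021). Roeder et al. (2021) relate any two softmax models with equal predictions. The closest results to ours are those of Reizinger et al. (2025), whose objective and normalization cases we adopt, and Zhou & Klindt (2026), who allow other latent spaces and wider embeddings. Both assume a posterior that is log-linear in the latents.

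**Approximate identifiability and misspecification.** Nielsen et al. (2025; 2026) study when nearby predictions imply similar representations. Bounds of this kind give an error that depends on the mismatch, whereas we obtain zero error at a nonzero mismatch. Misspecification can also destroy recovery, as Zaliaduonis et al. (2026) show for InfoNCE with restricted positive pairs. For alignment objectives, spectral arguments give exact recovery when the embedding distribution is constrained (Klindt et al., 2026; Nicollier et al., 2026). Here the embedding distribution and the head are both free.

**Related techniques.** Li & Duan (1989) showed that a symmetric design protects regression against a wrong link function. Symmetry plays a similar role here, but their predictor is linear by assumption. Zhu et al. (2018) prove global optimality in low-rank problems under restricted strong convexity, which cross-entropy lacks when logits are unbounded. We use instead a change of density in the style of Lewis (1978) and Maronna (1976), and a $\sqrt{\log d}$ projection estimate familiar from the theory of $K$-convexity.

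## 3 Theory

### 3.1 Setup

Write $\mathbb S=\mathbb S^{d-1}$, and let $\pi_0$ be its uniform distribution.

**Assumptions 1 (DGP with isotropic samples around cluster vectors).**

1. A label $i$ is drawn from a standard Borel probability space. It has a cluster vector $v_i\in\mathbb S$, whose law is $\pi$.
2. The latent $z\in\mathbb S$ has density
$$p(z\mid i)\propto \exp\big(\kappa\langle v_i,z\rangle+\xi(\langle v_i,z\rangle)\big),$$
where $\kappa>0$ and $\xi:[-1,1]\to\mathbb R$ is an unknown bounded Borel function.
3. The observation is $x=g(z)$, with $g$ continuous and injective.

In instance discrimination several labels share a cluster vector. In supervised learning the label is the class. The vMF model is the case $\xi=0$.

**The objective.** We minimize
$$\mathcal L(f,W,\beta)=\mathbb E_{(x,i)}\Big[-\beta\langle w_i,f(x)\rangle+\log\mathbb E_j\,e^{\beta\langle w_j,f(x)\rangle}\Big]\tag{1}$$
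over continuous encoders $f$ with values in $\mathbb R^d$, bounded Borel heads $W=(w_i)$, and $\beta>0$. Here $j$ is an independent label. For $n$ equally likely labels, (1) is the usual cross-entropy minus $\log n$.

Put $h=f\circ g$. We consider four cases: both $h$ and the $w_i$ are unit-normalized (C1), only $h$ is (C2), only the $w_i$ are (C3), or neither is (C4).

**Measuring misspecification.** Let $p$ be the density of the cosine $t=\langle v_i,z\rangle$. For a vMF conditional with parameter $k$, this density is $q_k(t)\propto e^{kt}(1-t^2)^{(d-3)/2}$. Let $\kappa_*$ be the unique number for which $q_{\kappa_*}$ and $p$ have the same mean. For $d\ge4$, let $t_0$ be the mode of $q_\kappa$, and set
$$D(t)=\log\frac{q_\kappa(t_0)}{q_\kappa(t)}\ge0,\qquad \gamma=\min\Big\{\sqrt d,\frac{\kappa}{\sqrt d}\Big\}.$$
The function $D$ measures how atypical a cosine is. The signal strength $\gamma$ is comparable to $t_0\sqrt d$.

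**Assumption 2 (Tolerated misspecification).** We have $d\ge4$, and for some $B\ge0$,
$$|\xi(t)|\le B+\min\{B,\tfrac1{100}\}\,D(t)\ \text{ on }(-1,1),\qquad Be^{C_0B}\log d\le c_0\gamma .\tag{2}$$
Here $c_0,C_0>0$ are absolute constants fixed in the proof.

### 3.2 Main result: a misspecified classifier identifies latents and cluster vectors

**Theorem 1 (Exact identifiability under misspecification).** *Let Assumptions 1 and 2 hold with $\pi=\pi_0$. Then $\kappa_*>0$, and the minimum of (1) is attained in each of C1–C4. A feasible triple is a global minimizer if and only if there are an invertible matrix $A$ and a vector $w_0$ with*
$$h(z)=Az\ \text{ for all }z,\qquad w_i=\frac{\kappa_*}{\beta}A^{-\top}v_i+w_0\ \text{ for almost every }i.\tag{3}$$
*In particular:*

- *C1: $A$ is orthogonal, $w_i=Av_i$, and $\beta=\kappa_*$.*
- *C2: $A$ is orthogonal.*
- *C3: $w_i=Ov_i$ and $A=\frac{\kappa_*}{\beta}O$ for an orthogonal $O$.*
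- *C4: the latents are identified up to a linear map, and the cluster vectors up to an affine map.*

The proof is in Appx. A. Two special cases show the range of (2).

- For each $d\ge4$ there is $B_d>0$ such that every $\xi$ with $|\xi|\le B_d$ is allowed, simultaneously for all $\kappa\ge1$.
- For large $d$ and $\kappa\ge d$, every isotropic density within a factor $d^{c}$ of the vMF density is allowed, where $c>0$ is absolute.

**Intuition.** The misspecification affects the loss only through the logit error averaged over pairs $(v_i,z)$ with a given cosine $t$. Moving only the encoder, or only the head, changes this average by an affine function of $t$. Such a change gains nothing, because $p$ and $q_{\kappa_*}$ have the same mean. Moving both has a second-order effect, and we show that it is smaller than the cost of the move.

The difficulty is to make this comparison global. Logits may be huge on small sets, and concentrated clusters put almost no mass on distant pairs. We trim the small sets, and we reach distant pairs through chains of closer ones.

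### 3.3 Supervised classification with finitely many classes

Let $\varphi(\langle v,z\rangle)$ and $\varphi_*(\langle v,z\rangle)$ be the densities, relative to $\pi_0$, of the true conditional and of the vMF conditional with parameter $\kappa_*$. Set
$$\Omega=\varphi-\varphi_*,\qquad \epsilon_\pi=\sup_{z\in\mathbb S}\big|\mathbb E_{v\sim\pi}\big[\Omega(\langle v,z\rangle)\,(1,v)\big]\big|.$$
This quantity is zero if $\xi=0$, and also if $\pi=\pi_0$. We call $(h,w_i,\beta)=(\mathrm{id},v_i,\kappa_*)$ the *ground-truth triple*.

**Theorem 2 (General cluster vectors).** *Let Assumptions 1 hold with $d\ge2$ and $\xi$ continuous. Let $\pi$ have nonsingular covariance. Suppose that one of the following holds:*

*(a) Assumption 2 holds, and the $\infty$-Wasserstein distance between $\pi$ and $\pi_0$ is below a positive threshold depending only on $(d,\kappa,\xi)$.*

*(b) $\sup|\xi|$ is below a positive threshold depending only on $(d,\kappa,\pi)$.*

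*Then for every triple whose loss is at most that of the ground-truth triple, there is a matrix $M$ with*
$$\mathbb E\,|Mf(x)-z|\le C'\epsilon_\pi .$$
*The constant $C'$ depends on the same parameters as the threshold. In particular, the bound holds for every global minimizer in C1–C4.*

The proof is in Appx. B. For $\xi=0$, part (b) gives back the linear identifiability of Reizinger et al. (2025).

For $n$ independent uniform cluster vectors, the distance in (a) tends to zero (García Trillos et al., 2020). If $\xi$ is Lipschitz, Dudley's entropy bound gives $\mathbb E\epsilon_\pi=O(n^{-1/2})$. Under Assumption 2, the recovery error is therefore $O(n^{-1/2})$ in probability, with the misspecification held fixed.

### 3.4 Examples and a limit to robustness

**Corollary 1.** *Let $\pi=\pi_0$ and $d\ge4$. The conclusions of Thm. 1 hold in both of the following settings.*

1. *The conditional is proportional to $e^{\lambda F(\langle v_i,z\rangle)}$, where $F$ is bounded and Borel, $C^2$ near $0$, and $F'(0)>0$. Moreover $d\ge d_F$ and $0<\lambda\le c_Fd$, for positive constants depending only on $F$. This includes $e^{-\lambda|z-v_i|^a}$ for every $a>0$.*
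2. *The conditional is vMF with parameter $\lambda>0$, each label is resampled independently with probability $\eta<1$, and $\lambda\le c(1-\eta)\sqrt d/\log d$ for an absolute $c>0$.*

**Proposition 1 (Near-optimality for diffuse clusters).** *Let $\pi=\pi_0$, $d\ge4$ and $\kappa\le\sqrt d$. There is a $\xi$ with $\sup|\xi|\le C\gamma$, for an absolute $C$, such that no global minimizer in C4 has linear $h$.*

In this range, Thm. 1 tolerates $\sup|\xi|\le c\gamma/\log d$. Both statements are proved in Appx. C.

## 4 Discussion

**Limitations.** Thm. 1 uses a continuum of uniformly spread cluster vectors. For finitely many classes we prove an error bound, and the threshold in Thm. 2(a) may require exponentially many classes in $d$. The conditional must be isotropic, which excludes the coordinatewise Laplace distribution simulated by Reizinger et al. (2025). As in that work, we study the population loss with equal embedding and latent dimensions. The constants are not optimized, so we make no numerical claim about particular experiments.

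**Conclusion.** Exact linear identifiability does not require the classifier to learn the true posterior. Under (2), the best classifier fits the moment-matched vMF model and leaves the latent geometry undistorted.

**Future work.** For large $\gamma$, our tolerance grows like $\log\gamma$, and we do not know the optimal growth. A fixed rate of label noise at high concentration also remains open.

## References

- K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 2020.
- A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.
- D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
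- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- K.-C. Li, N. Duan. Regression analysis under link violation. *Ann. Statist.*, 1989.
- R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.
- L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, G. Facciolo. Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656, 2026.
- B. Nielsen, E. Marconato, A. Dittadi, L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. arXiv:2506.03784, 2025.
- B. Nielsen, E. Marconato, L. Gresele, A. Dittadi, S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.
- P. Reizinger, A. Bizeul, A. Juhos, J. Vogt, R. Balestriero, W. Brendel, D. Klindt. Cross-entropy is all you need to invert the data generating process. ICLR, 2025. arXiv:2410.21869.
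- G. Roeder, L. Metz, D. Kingma. On linear identifiability of learned representations. ICML, 2021.
- J. Zaliaduonis, P. Putzky, T. Richter, S. Gatidis. The loss is not enough: sampling conditions and inductive bias in contrastive representation learning. arXiv:2606.04280, 2026.
- J. Zhou, D. Klindt. Complete or sparse: a tale of two identifiabilities. arXiv:2610.20851, 2026.
- Z. Zhu, Q. Li, G. Tang, M. Wakin. Global optimality in low-rank matrix optimization. *IEEE Trans. Signal Process.*, 2018.
- R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. ICML, 2021.

## A Identifiability of latents drawn from an isotropic conditional

### A.1 Notation and one-dimensional estimates

In this appendix $c,C$ are positive absolute constants that may change from line to line. They do not depend on $c_0$ or $C_0$. The symbol $\asymp$ means equality up to such constants. Put
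$$\rho=1-t_0,\qquad s=\rho/\sqrt d,\qquad \tilde t=|t-t_0|/s,\qquad \sigma=\gamma/\sqrt d\le1 .$$

Let $\psi(y)=e^y-1-y$. For $\varepsilon\ge-1$, real $y$ and a bounded random variable $Z$,
$$\varepsilon y\le\psi(y)+\varepsilon^2,\qquad \mathbb E\psi(Z)\ge\tfrac13\min\{\mathbb E|Z|,(\mathbb E|Z|)^2\}.\tag{4}$$
The first bound holds because $\sup_y(\varepsilon y-\psi(y))=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon$. The second is Jensen's inequality for the convex function $\psi(-|y|)$, which lies between $\frac13\min\{|y|,y^2\}$ and $\psi(y)$.

The mode satisfies $\kappa=(d-3)t_0/(1-t_0^2)$. Hence $\rho\asymp d/(d+\kappa)$, $\kappa\rho\asymp d\sigma$ and $\kappa s\asymp\gamma$. Since $D''=\frac{d-3}2[(1-t)^{-2}+(1+t)^{-2}]$, the function $D$ is convex, and
$$\tilde t^{\,2}/25\le D\le\tilde t^{\,2}\ \text{ if }|t-t_0|\le\rho/4,\qquad D\ge c\min\{\tilde t^{\,2},\sqrt d\,\tilde t\}\ \text{ everywhere}.\tag{5}$$
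Thus $\int e^{-aD}dt\asymp s$ for each fixed $a>0$, and $q_\kappa\asymp e^{-D}/s$. Write $q=q_{\kappa_*}$.

**Lemma 1 (Moment matching).** *If (2) holds with $c_0$ small enough, then $|\kappa_*-\kappa|\le\kappa/2$ and*
$$\min\{p,q\}\ge \frac cs e^{-CB-1.5D},\qquad\int e^{0.8D}|p-q|\le CBe^{CB},\qquad \int e^{0.8D}\frac{(p-q)^2}{q}\le CB^2e^{CB}.$$

*Proof.* By (2), $|\log\mathbb E_{q_\kappa}e^\xi|\le CB$. Therefore
$$|\log(p/q_\kappa)|\le\min\{CB+D/100,\ CB(1+D)\}.\tag{6}$$
Let $K=\mathrm{KL}(p\|q_\kappa)$. For $B\le1$, (6) and $\mathrm{KL}\le\chi^2$ give $K\le CB^2$. For $B\ge1$, combine $K\le CB+\mathbb E_pD/100$ with the entropy inequality $\mathbb E_pD/2\le K+\log\mathbb E_{q_\kappa}e^{D/2}$ to get $K\le CB$.

Since $p$ and $q$ have the same mean, $K=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|q_\kappa)$. For $0<k<2\kappa$ we have $q_k\le C/s$, so $\operatorname{Var}_{q_k}(t)\ge cs^2$. Consequently
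$$C\min\{B,B^2\}\ge\mathrm{KL}(q\|q_\kappa)=\int_\kappa^{\kappa_*}(k-\kappa)\operatorname{Var}_{q_k}(t)\,dk\ge cs^2\min\{|\kappa_*-\kappa|,\kappa\}^2 .$$
As $B\le c_0\gamma$ and $\kappa s\asymp\gamma$, this forces $|\kappa_*-\kappa|\le\kappa/2$. It also gives $b:=s|\kappa_*-\kappa|\le C\min\{B,\sqrt B\}$.

In particular $b\le Cc_0\sqrt d$, so (5) yields
$$b\tilde t\le\min\{Cb^2+D/100,\ Cb(1+D)\}.$$
Now $|\log(q/q_\kappa)|\le b\tilde t+\log\mathbb E_{q_\kappa}e^{b\tilde t}$, and the last term is at most $C(b+b^2)$. Hence (6) also holds with $q$ in place of $p$. The three bounds follow from (6) and $|p-q|\le\max\{p,q\}\,|\log(p/q)|$. ∎

### A.2 Trimming a low-rank kernel

The next lemma replaces strong convexity. After a few rows and columns are removed, the logit error is a first-order perturbation plus a remainder controlled by the loss.

**Lemma 2 (Trimming).** *Let $i\sim\mu$ and $z\sim\nu$ be independent. Suppose that $X(i)=(1,X'(i))\in\mathbb R^{d+1}$ and $Y(z)\in\mathbb R^d$ have orthonormal coordinates, that $|X|^2,|Y|^2\le2d$, and that*
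$$\|\langle X,u\rangle\|_k,\ \|\langle Y,u\rangle\|_k\le C\sqrt k\,|u|\qquad\text{for all }u\text{ and }k\ge2 .$$
*Let $S$ be a $d\times d$ matrix with least singular value at least $c\sigma$. For bounded measurable $w,h$ with values in $\mathbb R^d$ and bounded measurable $\Lambda$, put*
$$\Delta(i,z)=\langle w_i,h(z)\rangle-\Lambda(z)-\langle SX'(i),Y(z)\rangle,\qquad N_0=\mathbb E\psi(\Delta).$$
*For every $T\ge1$ there are sets $G,H$ and square-integrable vector functions $a,b,n_j,n_j'$ such that*
$$\mu(G^c)+\nu(H^c)\le C\Big(\frac1T+\frac{T\log d}{\gamma^2}\Big)N_0,\tag{7}$$
$$1_{G\times H}\Delta=\langle a(i),Y(z)\rangle+\langle X(i),b(z)\rangle+\sum_{j=1}^3\langle n_j(i),n_j'(z)\rangle,\tag{8}$$
$$\sum_{j=1}^3\|n_j\|_2\|n_j'\|_2\le C\,\frac{dT\log d}{\gamma}N_0.\tag{9}$$

*Proof.* Write $\lambda=\sqrt{\log d}$. We use two facts, each valid for both $X$ and $Y$.

- **(F1)** There is an absolute $c_1>0$ such that $\mathbb E[YY^\top1_E]\succeq I/2$ whenever $E^c$ has measure at most $c_1$. This follows from Cauchy–Schwarz and the fourth-moment bound.
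- **(F2)** If $\|F\|_1\le\eta$ and $\|F\|_\infty\le Cd\eta$, then $|\mathbb E[FY]|\le C\lambda\eta$. This is Hölder's inequality with $k=2\log d$, because $\|F\|_{k/(k-1)}\le C\eta$.

If $N_0\ge c_1T/6$, take $G=H=\emptyset$ and let all the functions vanish. Otherwise define
$$r(i)=\mathbb E_z|\Delta|,\qquad r'(z)=\mathbb E_i|\Delta|,\qquad G_0=\{r\le T\},\qquad H=\{r'\le T\}.$$
By (4),
$$\mu(G_0^c),\ \nu(H^c)\le3N_0/T\le c_1/2,\qquad \|r1_{G_0}\|_2^2,\ \|r'1_H\|_2^2\le3TN_0 .\tag{10}$$

**Step 1: The span of the head nearly contains $X$.** The functions $\Delta(i,\cdot)$ lie in a subspace of $L^1(\nu)$ of dimension at most $2d+1$. Take an Auerbach basis $(F_j)$ of this subspace. Thus $\|F_j\|_1=1$, and the coordinates of any element $F$ are at most $\|F\|_1$ in absolute value.

The set $H_0=\{\sum_j|F_j|\le3d/c_1\}$ has measure at least $1-c_1$. On it, $|\Delta(i,\cdot)|\le Cd\,r(i)$ almost everywhere. Define
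$$a_0(i)=\mathbb E[YY^\top1_{H_0}]^{-1}\,\mathbb E_z[\Delta(i,z)Y(z)1_{H_0}(z)].$$
By (F1) and (F2), $|a_0|\le C\lambda r$. Hence $\|a_01_{G_0}\|_2\le C\lambda\sqrt{TN_0}$.

Let $\mathcal U$ be the span of $1$ and the coordinates of $w$. By construction, the coordinates of $SX'+a_0$ belong to $\mathcal U$.

**Step 2: Changing the density.** View $\mathcal U$ as a space of functions on $G_0$. Remove a null set from $G_0$ so that every linear relation in $\mathcal U$ that holds almost everywhere holds everywhere. Let $e^0$ be a vector of basis functions. Set $L=C_1d$ with $C_1=\max\{16,4/c_1\}$, and let $\Phi(y)=\int_0^y\min\{u,\sqrt L\}\,du$.

The functional $M\mapsto\mathbb E[1_{G_0}\Phi(|Me^0|)]-\log|\det M|$ attains its minimum over invertible matrices, because its first term grows linearly in $\|M\|$. At a minimizer put
$$e=Me^0,\qquad \omega=1_{G_0}\min\{1,\sqrt L/|e|\},\qquad G=\{i\in G_0:|e(i)|\le\sqrt L\}.$$
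Stationarity gives $\mathbb E[\omega ee^\top]=I$. Also $\omega|e|\le\sqrt L$ everywhere, $\omega=1$ on $G$, and $\omega|e|^2\ge L$ on $G_0\setminus G$. Hence $\mu(G_0\setminus G)\le(d+1)/L\le c_1/2$. By (F1), the matrix $\Gamma=\mathbb E[\omega XX^\top]$ satisfies $\Gamma\succeq I/2$.

In $L^2(\omega\mu)$, let $P_X$ and $P_{\mathcal U}$ be the orthogonal projections onto the span of $X$ and onto $\mathcal U$. Since $\dim\mathcal U\le d+1$, Step 1 gives
$$\|(I-P_X)P_{\mathcal U}\|_{\rm HS}^2=\dim\mathcal U-\operatorname{tr}(P_XP_{\mathcal U})\le\|(I-P_{\mathcal U})P_X\|_{\rm HS}^2\le2\,\mathbb E[\omega|S^{-1}a_0|^2]\le K,$$
where $K=C\lambda^2TN_0/\sigma^2$. We can therefore write $e=AX+n$, with $\mathbb E[\omega nX^\top]=0$ and $\mathbb E[\omega|n|^2]\le K$.

From $A\Gamma A^\top\preceq I$ we get $|AX|\le2\sqrt d\le\sqrt L/2$. Thus $|n|\ge|e|/2$ on $G_0\setminus G$, and $\mu(G_0\setminus G)\le4K/L$. Together with (10), this proves (7).

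**Step 3: Decomposing the kernel.** For each $z$, the function $u_z=\Delta(\cdot,z)-\langle a_0,Y(z)\rangle$ lies in $\mathcal U$. Put $\eta(z)=\mathbb E_i[1_{G_0}|u_z|]$. Then
$$\|\eta1_H\|_2\le\|r'1_H\|_2+\|a_01_{G_0}\|_2\le C\lambda\sqrt{TN_0}.$$
On $G_0$ we have $u_z=\langle e,b_0(z)\rangle$, where $b_0=\mathbb E[\omega eu_z]$. So $|b_0|\le\sqrt L\eta$ and $|\omega u_z|\le L\eta$. By (F2), the vector $b_1:=A^\top b_0=\Gamma^{-1}\mathbb E[\omega Xu_z]$ satisfies $|b_1|\le C\lambda\eta$.

On $G\times H$ we have $\Delta=\langle a_0,Y\rangle+\langle X,b_1\rangle+\langle n,b_0\rangle$. This gives (8) with $a=a_01_G$, $b=b_11_H$, and remainder
$$-\langle a_01_G,Y1_{H^c}\rangle-\langle X1_{G^c},b_11_H\rangle+\langle n1_G,b_01_H\rangle .$$
Up to constants, the three products of norms are at most
$$\lambda\sqrt{TN_0}\,\sqrt{dN_0/T},\qquad \sqrt{dN_0/T+K}\;\lambda^2\sqrt{TN_0},\qquad \sqrt K\,\lambda\sqrt{dTN_0}.$$
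Each is at most $C\lambda^2T\sqrt d\,N_0/\sigma$, which proves (9). ∎

### A.3 Averaged logit errors are nearly affine

Let $\pi=\pi_0$. Call a kernel *admissible* if it has the form
$$\Delta(i,z)=\langle w_i,h(z)\rangle-\Lambda(z)-\kappa_*\langle v_i,z\rangle,$$
with $w,h,\Lambda$ bounded and Borel, and with $w,h$ taking values in $\mathbb R^d$.

Whenever we sample a cluster vector $v$, we also draw a label from its conditional law given $v_i=v$, and we write $\Delta(v,z)$. Let $\bar\Delta(t)$ and $\bar\psi(t)$ be the means of $\Delta$ and $\psi(\Delta)$ over a uniformly rotated pair with $\langle v,z\rangle=t$. For $T\ge1$, put
$$N=\frac1s\int e^{-1.5D}\,\bar\psi\,dt,\qquad \Theta(\varepsilon)=\frac{\varepsilon^2}T+\frac{\varepsilon^2T\log d}{\gamma^2}+\frac{|\varepsilon|T\log d}{\gamma}.$$

**Lemma 3.** *Suppose $|\kappa_*-\kappa|\le\kappa/2$. For every admissible $\Delta$ and every $T\ge1$, there is an affine function $\ell$ such that $R=\bar\Delta-\ell$ satisfies*
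$$\varepsilon R(t)\le\bar\psi(t)+Ce^{0.8D(t)}\,\Theta(\varepsilon)N\qquad\text{for all }t\in(-1,1)\text{ and }\varepsilon\ge-1.\tag{11}$$

*Proof.* Let $J=[t_0-\rho/5,\,t_0+\rho/5]$. By (5) and convexity, $D\ge d/625$ outside $J$.

**Step 1: A product distribution of typical pairs.** Fix a pole $e\in\mathbb S$. Let $\zeta,\zeta'$ be uniform on the unit sphere of $e^\perp$ and let $j$ be uniform on $\{1,2\}$, all independent. Put
$$v=\alpha_je+\sqrt{1-\alpha_j^2}\,\zeta,\qquad z=\alpha e+\sqrt{1-\alpha^2}\,\zeta'.$$
Then $t=\alpha\alpha_j+\rho_j\tau$, where $\tau=\langle\zeta,\zeta'\rangle$ and $\rho_j=\sqrt{(1-\alpha_j^2)(1-\alpha^2)}$.

Take $\alpha_1=t_0/\alpha$. As $\alpha$ runs from $\sqrt{t_0}$ to $1$, the number $\rho_1$ runs from $\rho$ to $0$. Choose $\alpha$ so that $\rho_1=\rho/5$. Then $\alpha^2\ge4/5$ and $1-\alpha_1^2\ge\rho$. Take $\alpha_2=\alpha_1-\rho/(10d)$, which gives $0.97\le\rho_2/\rho_1\le1.03$.

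For $j=1$, the range of $t$ is $J$. For both values of $j$, we have $|t-t_0|\le\rho/4$ and $\tilde t\le1+0.21\sqrt d\,|\tau|$. The density of $\tau$ is at most $C\sqrt d\,e^{-d\tau^2/2}$. By (5), the density of $t$ is therefore at most $Ce^{-2D}/s$.

With $\bar\rho^2=(\rho_1^2+\rho_2^2)/2$, define
$$X'=\Big((-1)^{j+1},\ \sqrt{d-1}\,\frac{\rho_j}{\bar\rho}\zeta\Big),\qquad Y=\big(1,\sqrt{d-1}\,\zeta'\big),\qquad S=\kappa_*\operatorname{diag}\Big(\frac{\alpha\rho}{20d},\ \frac{\bar\rho}{d-1}I_{d-1}\Big).$$
Then $\kappa_*\langle v,z\rangle-\langle SX',Y\rangle$ is constant, and the singular values of $S$ are at least $c\sigma$. Coordinates on a sphere are sub-Gaussian, so Lemma 2 applies. It also applies after any rotation $O$ of this distribution. Write $N_O$ for the resulting value of $N_0$. The density bound gives $\mathbb E_ON_O\le CN$ for a uniformly random $O$.

**Step 2: Cosines in $J$.** Fix $O$, and condition on $j=1$ and on $t$. Denote the conditional means by $\bar\Delta_O(t)$ and $\bar\psi_O(t)$. Both $\zeta$ and $\zeta'$ remain uniform. Thus the complement of $G\times H$ has probability at most $2\mu(G^c)+\nu(H^c)$. By (4),
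$$\varepsilon\Delta\le\varepsilon1_{G\times H}\Delta+\psi(\Delta)+\varepsilon^21_{(G\times H)^c}.$$

For square-integrable functions $n,n'$ on $\mathbb S^{d-2}$, the Funk–Hecke formula reads
$$\mathbb E\big[\langle n(\zeta),n'(\zeta')\rangle\mid\tau\big]=\sum_{k\ge0}P_k(\tau)\,\langle n^{(k)},n'^{(k)}\rangle_{L^2},$$
where $n^{(k)}$ is the harmonic component of degree $k$. Laplace's formula gives $P_k(\tau)=\mathbb E(\tau+\mathrm i\sqrt{1-\tau^2}\,U)^k$, with $U$ a coordinate of a uniform point of $\mathbb S^{d-3}$ (see Atkinson & Han, 2012, Ch. 2). Hence $P_0=1$, $P_1=\tau$, and
$$|P_k(\tau)|\le\tau^2+\frac1{d-2}\le\frac{C(1+\tilde t^{\,2})}d\qquad(k\ge2).$$

Apply this to (8), after averaging over labels. The first two terms have means that are affine in $t$, since $Y$ and $X$ contain only degrees $0$ and $1$. Using (7) and (9) for the rest, we obtain an affine function $\ell_O$ with
$$\varepsilon\big(\bar\Delta_O(t)-\ell_O(t)\big)\le\bar\psi_O(t)+C(1+\tilde t^{\,2})\,\Theta(\varepsilon)N_O\qquad(t\in J,\ \varepsilon\ge-1).$$
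Averaging over $O$ gives an affine function $\ell$ such that $R=\bar\Delta-\ell$ satisfies
$$\varepsilon R(t)\le\bar\psi(t)+C(1+\tilde t^{\,2})\,\Theta(\varepsilon)N\qquad(t\in J,\ \varepsilon\ge-1).\tag{12}$$
No measurable choice of $\ell_O$ is needed here. For finitely many of these linear constraints on $\ell$, the feasible right-hand sides form a closed convex cone, so averaging preserves feasibility. The constraints with $\varepsilon=\pm1$ confine $\ell$ to a compact set, so all constraints can be met together.

By (5), inequality (12) implies (11) on $J$.

**Step 3: Replacing an atypical pair by more typical ones.** Let $\langle v,z\rangle=t=\cos\theta\notin J$. Put $\theta_0=\arccos t_0$ and $\theta'=\max\{\theta_0,\theta/3\}\le\pi/2$. Note that $\theta_0^2\asymp\rho$.

Move from $z$ along a great circle in the direction of $v$ through the angle $\theta'$, and call the result $v^\circ$. Its angle to $v$ is at most $2\theta'$. Hence there is a point $z^\circ$ at angle $\theta'$ from both $v$ and $v^\circ$. Introduce the coordinates
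$$\mathsf A(u)=\Big(\frac{P_{v^{\circ\perp}}u}{\theta'},\ \frac{1-\langle u,v^\circ\rangle}{\theta'^2}\Big),\qquad \mathsf B(u)=\Big(\frac{P_{z^{\circ\perp}}u}{\theta'},\ \langle u,z^\circ\rangle\Big),$$
where $P$ denotes orthogonal projection. The map $\mathsf A$ is affine and $\mathsf B$ is linear. Both $\mathsf A(v)$ and $\mathsf B(z)$ are bounded by $C$. Moreover,
$$\langle u-v^\circ,u'\rangle=\theta'^2\,\mathsf A(u)^\top Q\,\mathsf B(u').$$
In suitable orthonormal bases, $Q$ is the direct sum of $I_{d-2}$ and
$$\begin{pmatrix}\cos\theta'&\sin\theta'/\theta'\\ \theta'\sin\theta'&-\cos\theta'\end{pmatrix}.$$
This block has determinant $-1$, so $\|Q^{-1}\|\le C$.

Let $c_2$ be a small absolute constant, and fix orthonormal tangent frames at $v^\circ$ and $z^\circ$. Choose points as follows.

- Let $v_0=v^\circ$. Let $v_1,\dots,v_d$ lie at angle $c_2\theta'$ from $v^\circ$, along the $d-1$ frame directions and the negative of the first one.
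- Let $z_1=z^\circ$. Let $z_2,\dots,z_d$ lie at angle $c_2\theta'$ from $z^\circ$, along the frame directions.

The matrices $(\mathsf A(v_j)-\mathsf A(v_0))_{j\ge1}$ and $(\mathsf B(z_k))_k$ have inverses of norm at most $C\sqrt d$. Now replace each $v_j$ and $z_k$ independently by a uniform point in the cap of radius $c_3\theta'/d^2$ around it. For small $c_3$ the inverse bounds persist, since $\mathsf A$ and $\mathsf B$ are $C/\theta'$-Lipschitz on these caps. It follows that
$$v=\sum_{j=0}^da_jv_j,\qquad\sum_{j=0}^d a_j=1,\qquad z=\sum_{k=1}^db_kz_k,\qquad |a_j|,|b_k|\le d^C.$$
Since $\kappa_*\theta'^2\ge cd\sigma$, the matrix $M=(\kappa_*\langle v_j-v_0,z_k\rangle)_{j,k\ge1}$ satisfies $\|M^{-1}\|\le d^C/\sigma$.

Call $(v_j,z)$, $(v,z_k)$ and $(v_j,z_k)$ the *auxiliary pairs*. Their angles lie within a factor $1\pm3c_2$ of $\theta'$. Their cosines $t'$ have two properties.

*They satisfy $D(t')\le D(t)/2$.* If the angle is at most $(1+3c_2)\theta_0$, then $|t'-t_0|\le Cc_2\rho$, and (5) gives $D(t')\le d/1250$. Otherwise $\theta'=\theta/3$, and the angle lies in $(\theta_0,0.34\,\theta]$. Then $1-t'\le(0.17\pi)^2(1-t)\le(1-t)/2$. So $0\le t_0-t'\le(t_0-t)/2$, and the claim follows from convexity of $D$.

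*They have densities at most $d^C/s$.* Fix one endpoint, and let the other be uniform in its cap. The angle $\vartheta$ between them satisfies $|\nabla\vartheta|=1$ and $\operatorname{div}\nabla\vartheta=(d-2)\cot\vartheta$. By the divergence theorem, each level set of $\vartheta$ in the cap has area at most the cap's perimeter plus $Cd/\theta'$ times its volume. The ratio of perimeter to volume is at most $d-1$ divided by the radius. So $\vartheta$ has density at most $d^C/\theta'$, and $\cos\vartheta$ has density at most $d^C/\theta'^2\le d^C/s$.

We now use the rank constraint. Define
$$E=\Delta(v,z)-\sum_ja_j\Delta(v_j,z)-\sum_kb_k\Delta(v,z_k)+\sum_{j,k}a_jb_k\Delta(v_j,z_k).$$
Let $y$ be the maximum of $|\Delta|$ over the auxiliary pairs, and let $\Psi$ be the sum of $\psi(\Delta)$ over them.

In the matrix of values of $\langle w,h\rangle-\Lambda$, write $[u]$ for the row or column indexed by $u$. Form the rows $[v_j]-[v_0]$ for $j\ge1$ and $[v]-\sum a_j[v_j]$. Form the columns $[z_k]$ and $[z]-\sum b_k[z_k]$. The row operations remove $\Lambda$, so the resulting $(d+1)\times(d+1)$ matrix has rank at most $d$. It equals
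$$\begin{pmatrix}M+E_{11}&E_{12}\\E_{21}&E\end{pmatrix},\qquad \|E_{11}\|,\|E_{12}\|,\|E_{21}\|\le d^Cy .$$

If $y\le\sigma d^{-C_2}$ with $C_2$ large, the upper left block is invertible. Its Schur complement vanishes, so $|E|\le d^Cy^2/\sigma\le d^C\Psi/\sigma$. Otherwise $\Psi\ge d^{-C}\max\{\sigma y,\sigma^2\}$, and (4) gives $\varepsilon E\le\psi(\Delta(v,z))+\varepsilon^2+|\varepsilon|d^Cy$. In both cases,
$$\varepsilon E\le\psi(\Delta(v,z))+d^C\big(|\varepsilon|/\sigma+\varepsilon^2/\sigma^2\big)\Psi .$$

Average over the caps, over a uniform rotation of the whole configuration, and over the labels. The coefficients $a_j,b_k$ are rotation invariant. The combination defining $E$ vanishes on affine functions of the cosine, so $\bar\Delta$ can be replaced by $R$. We obtain
$$\varepsilon R(t)\le\bar\psi(t)+\Big(\frac{|\varepsilon|}\sigma+\frac{\varepsilon^2}{\sigma^2}\Big)\int\bar\psi\,m_t+|\varepsilon|V(t),\qquad V(t):=\int|R|\,m_t .\tag{13}$$
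Here $m_t$ is $d^C$ times the sum of the densities of the auxiliary cosines. It is supported in $\{D\le D(t)/2\}$, is bounded by $d^C/s$, and has mass at most $d^C$. In particular,
$$\int\bar\psi\,m_t\le d^Ce^{0.75D(t)}N .$$

**Step 4: Iterating.** Take $\varepsilon=\pm\sigma$ in (12) and (13). This gives
$$\sigma|R(t')|\le\bar\psi(t')+d^Ce^{0.75D(t')}TN+1_{\{t'\notin J\}}\,\sigma V(t').$$
Integrating against $m_t$ yields, with $\sup\emptyset=0$,
$$\sigma V(t)\le d^C\Big(e^{0.75D(t)}TN+\sup\{\sigma V(t'):t'\notin J,\ D(t')\le D(t)/2\}\Big).$$
The recursion ends after $k\le1+\log_2(625D(t)/d)$ rounds. Hence $\sigma V(t)\le d^{Ck}e^{0.75D(t)}TN$. Since $4\le d\le625D(t)$,
$$d^{C(k+1)}\le\exp\big(C\log^2(625D(t))\big)\le Ce^{0.05D(t)} .$$
Substituting into (13) and using $1/\sigma=\sqrt d/\gamma$ proves (11) outside $J$. ∎

### A.4 Proof of Theorem 1

**Step 1: A global inequality.** Put $m=\min\{p,q\}$. We claim that every admissible $\Delta$ satisfies
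$$\mathcal F(\Delta):=\int q\,\bar\psi-\int(p-q)\,\bar\Delta\ \ge\ \frac14\int m\,\bar\psi .\tag{14}$$
Since $p$ and $q$ have the same mass and mean, we may replace $\bar\Delta$ by $R$. Let $\hat q=q-m/2\ge q/2$ and $\varepsilon(t)=(p-q)/\hat q\ge-1$. Then
$$\mathcal F(\Delta)=\frac12\int m\bar\psi+\int\hat q\,(\bar\psi-\varepsilon R).$$
By Lemmas 3 and 1, the last integral is at least $-Ce^{CB}\Theta(B)N$. Lemma 1 also gives $N\le Ce^{CB}\int m\bar\psi$. Thus
$$\mathcal F(\Delta)\ge\Big[\frac12-Ce^{CB}\Big(\frac{B^2}T+\frac{B^2T\log d}{\gamma^2}+\frac{BT\log d}\gamma\Big)\Big]\int m\bar\psi .$$
Choose $T=C_3e^{C_3B}$, with $C_3$ so large that the term containing $1/T$ is at most $1/8$. Then choose $C_0$ large and $c_0$ small. By (2), the other two terms total at most $1/8$. This proves (14).

**Step 2: Characterizing the minimizers.** The map $g^{-1}$ is continuous on the compact set $g(\mathbb S)$, so it extends to a continuous encoder by Tietze's theorem. The ground-truth triple is therefore feasible in all four cases. Let $\mathcal L_*$ be its loss.

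For any triple, define the admissible kernel
$$\Delta(i,z)=\beta\langle w_i,h(z)\rangle-\log\mathbb E_je^{\beta\langle w_j,h(z)\rangle}-\log\varphi_*(\langle v_i,z\rangle).$$
Under the matched vMF model, $e^\Delta$ has mean one. Hence $\int q(\bar\psi+\bar\Delta)=0$, and
$$\mathcal L-\mathcal L_*=-\int p\,\bar\Delta=\mathcal F(\Delta).$$
By (14), the minimum is $\mathcal L_*$, and every minimizer has $\Delta=0$ almost everywhere. That is, for some function $\Lambda$,
$$\beta\langle w_i,h(z)\rangle=\kappa_*\langle v_i,z\rangle+\Lambda(z).$$

**Step 3: Solving for $h$ and $W$.** Multiply by $v_i$ and average over $i$. This gives $\beta\,\mathbb E[v_iw_i^\top]h(z)=\kappa_*z/d$, for every $z$ by continuity. So $h(z)=Az$ with $A$ invertible. Multiplying instead by $z$ and averaging over $z$ shows that $\beta A^\top w_i-\kappa_*v_i$ is almost surely constant. This proves (3). Conversely, every triple satisfying (3) has loss $\mathcal L_*$.

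If $|h|=1$, then $A$ is orthogonal. If $|w_i|=1$, put $O=\frac{\kappa_*}\beta A^{-\top}$. Then $|Ov+w_0|=1$ for all $v\in\mathbb S$. Comparing $v$ with $-v$ gives $w_0=0$, so $O$ is orthogonal. These two observations give C1–C3. ∎

## B Identifiability for general cluster vectors

We prove Thm. 2. Constants now depend on the parameters listed there. Expectations are over independent $i$ and $z\sim\pi_0$. Unless another argument is shown, $\varphi,\varphi_*,\Omega$ are evaluated at $\langle v_i,z\rangle$. The notation $o(1)$ denotes a quantity that tends to zero with the threshold, uniformly over triples.

**Step 1: Using optimality.** Let $K=\beta\langle w_i,h(z)\rangle$. The minimum of $\mathbb E[e^{K-\Lambda}-\varphi\,(K-\Lambda)]$ over functions $\Lambda(z)$ is attained at $\Lambda=\log(\mathbb E_ie^K/\mathbb E_i\varphi)$. It equals $\mathcal L$ plus a constant that does not depend on the triple.

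Take this $\Lambda$, and put $\Delta=K-\Lambda-\log\varphi_*$. Comparison with the ground-truth triple gives
$$\mathbb E[\varphi_*\psi(\Delta)]\le\mathbb E[\Omega\Delta].\tag{15}$$
Write $N_\pi=\mathbb E\psi(\Delta)$ and $r(z)=\mathbb E_i|\Delta|$. Let $\bar v$ and $\Sigma$ be the mean and covariance of $\pi$, and set
$$b(z)=\Sigma^{-1}\mathbb E_i[(v_i-\bar v)\Delta(i,z)].$$
Then $|b|\le Cr$, and $b(z)=M_0h(z)-\kappa_*z$ for some matrix $M_0$. The true marginal of $z$ has bounded density. It therefore suffices to prove $\|\Delta\|_1\le C\epsilon_\pi$.

**Step 2: Transferring the global inequality.** Call a kernel $E(i,z)$ *balanced* if $\mathbb E_i[E\,(1,v_i)]=0$ and $\mathbb E_z[E\,z]=0$. We construct a balanced $\Omega'$ with
$$\|\Omega-\Omega'\|_\infty=o(1),\qquad \mathbb E[\Omega'\Delta]\le\mathbb E[\varphi_*\psi(\Delta)]-cN_\pi .\tag{16}$$
In case (b), take $\Omega'=0$.

In case (a), couple $i$ with $v\sim\pi_0$ so that $|v-v_i|\le\delta=o(1)$. Regard $(i,v)$ as a label with cluster vector $v$, and define
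$$\tilde\Delta=\Delta(i,z)+\langle v-v_i,b(z)\rangle-\delta|b(z)| .$$
This kernel is admissible, with head $\beta w_i+M_0^\top(v-v_i)$. Also $0\le\Delta-\tilde\Delta\le C\delta r$. Since $\psi$ is convex and $\psi'(y)\ge-\min\{1,|y|\}$,
$$\psi(\tilde\Delta)\le\psi(\Delta)+C\delta r\min\{1,|\tilde\Delta|\}.$$
The last term has mean at most $C\delta\,\mathbb E\min\{r,r^2\}\le C\delta N_\pi$, by (4). The function $\varphi_*$ is Lipschitz, and $\min\{\varphi,\varphi_*\}\ge c$. Hence (14), applied to $\tilde\Delta$, gives
$$\mathbb E[\Omega(\langle v,z\rangle)\tilde\Delta]\le\mathbb E[\varphi_*\psi(\Delta)]-(c-C\delta)N_\pi .$$
The left side equals $\mathbb E[\Omega'\Delta]$, where
$$\Omega'(i,z)=\mathbb E_{v\mid i}\,\Omega(\langle v,z\rangle)+\Big\langle\mathbb E_{(j,v)}\big[\Omega(\langle v,z\rangle)(v-v_j)\big],\ \Sigma^{-1}(v_i-\bar v)\Big\rangle .$$
By the choice of $\kappa_*$, the kernel $\Omega(\langle v,z\rangle)$ is orthogonal under $\pi_0$ to affine functions of either variable. So $\Omega'$ is balanced. Uniform continuity of $\Omega$ completes the proof of (16).

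**Step 3: Balanced kernels act quadratically.** We claim that every bounded balanced $E$ satisfies
$$|\mathbb E[E\Delta]|\le C\|E\|_\infty N_\pi .\tag{17}$$
If $\|\Delta\|_1$ exceeds a small constant, this follows from (4). Otherwise put $\bar K=K-\mathbb E_iK$, and define
$$a(i)=\mathbb E_z[\bar Kz],\qquad a'(z)=\mathbb E_i[(v_i-\bar v)\bar K],\qquad Q=\mathbb E[(v_i-\bar v)\bar Kz^\top].$$
Up to errors of $L^1$ norm $C\|\Delta\|_1$, these equal $\kappa_*(v_i-\bar v)/d$, $\kappa_*\Sigma z$ and $\kappa_*\Sigma/d$, respectively. In particular $\|Q^{-1}\|\le C$.

Since $\bar K$ has rank at most $d$, we have $\bar K=a^\top Q^{-1}a'$. Also $\mathbb E[E\Delta]=\mathbb E[E\bar K]$. In this expectation, balance removes every term except the product of the errors in $a$ and $a'$. So it is at most $C\|E\|_\infty\|\Delta\|_1^2$ in absolute value, and (4) gives (17).

**Step 4: Conclusion.** For each $z$, the orthogonal projection of $\Omega-\Omega'$ onto affine functions of $v_i$ has supremum norm at most $C\epsilon_\pi$, and $\epsilon_\pi=o(1)$. Subtracting this projection leaves a balanced kernel of norm $o(1)$. Combining (15), (16) and (17),
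$$cN_\pi\le\mathbb E[(\Omega-\Omega')\Delta]\le C\epsilon_\pi\|\Delta\|_1+o(1)N_\pi .$$
By (4), $\min\{\|\Delta\|_1,\|\Delta\|_1^2\}\le C\epsilon_\pi\|\Delta\|_1$. For a small enough threshold $C\epsilon_\pi<1$, and so $\|\Delta\|_1\le C\epsilon_\pi$. ∎

## C Proofs for the examples

**Proof of Corollary 1.** We use $D(t)\ge d(t-t_0)^2/8$, which follows from $D''\ge d-3$.

(1) For small $\lambda/d$, the intermediate value theorem gives a root $t_0\in(0,C_F\lambda/d)$ of
$$\lambda F'(t)=(d-3)t/(1-t^2).$$
Take $\kappa=\lambda F'(t_0)$. Then $t_0$ is the mode of $q_\kappa$, and $\kappa$ is comparable to $\lambda$. Take
$$\xi(t)=\lambda\big[F(t)-F(t_0)-F'(t_0)(t-t_0)\big].$$
We have $|\xi|\le C_F\lambda(t-t_0)^2\le BD$, where $B=8C_F\lambda/d\le1/100$ for small $c_F$. Since $\gamma=\kappa/\sqrt d$, condition (2) holds for $d\ge d_F$.

(2) The conditional given the observed label has density $\eta+(1-\eta)e^y$ relative to $\pi_0$. Here $y=\lambda t-\log\mathbb E_{\pi_0}e^{\lambda t}$, and the logarithm lies in $[0,\lambda^2/(2d)]$. Take
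$$\kappa=(1-\eta)\lambda,\qquad \xi=\log\big(\eta+(1-\eta)e^y\big)-(1-\eta)y .$$
Jensen's inequality and Hoeffding's lemma give $0\le\xi\le y^2/8$. As $t_0\le4\lambda/d$ and $\lambda\le\sqrt d$, we get $\xi\le B(1+D)$ with $B=C\lambda^2/d$. The assumed bound on $\lambda$ gives $B\le1/100$ and condition (2). ∎

**Proof of Proposition 1.** Take $\xi(t)=-B\operatorname{sign}t$, where
$$e^{2B}=\frac{\mathbb E_{\pi_0}[\,|t|e^{\kappa|t|}\,]}{\mathbb E_{\pi_0}[\,|t|e^{-\kappa|t|}\,]}.$$
The function $k\mapsto\log\mathbb E_{\pi_0}[|t|e^{k|t|}]$ is convex. Its derivative at $\kappa\le\sqrt d$ is at most $C/\sqrt d$, by sub-Gaussianity and $\mathbb E_{\pi_0}|t|\ge c/\sqrt d$. Hence $B\le C\gamma$.

This choice makes $\mathbb E_pt=0$, so $\mathbb E[z\mid i]=0$. For linear $h$, the first term of (1) then vanishes, and Jensen's inequality gives $\mathcal L\ge0$.

The conditional is not uniform, so some spherical harmonic $Y$ of positive degree has $a:=\mathbb E[Y(v_i)Y(z)]\ne0$. For a unit vector $u$, take $\beta=1$, $h(z)=Y(z)u$ and $w_i=\varepsilon aY(v_i)u$. The loss is $-\varepsilon a^2+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. ∎
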